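# Secure Lossy Source Coding with Side Information and a Public Random Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite memoryless source is compressed for a decoder (Bob), and an eavesdropper (Eve) reads the message. Both have side information. Villard and Piantanida found the rate-distortion-equivocation region of this problem. We determine exactly how far the region grows when all parties can query a public random oracle, that is, an ideal hash function. Eve's number of queries is polynomial in the blocklength and in that of the legitimate users. Secrecy is measured by the number of extra bits she needs to recover the source, which gives the usual equivocation rate when there is no oracle. If Bob makes $k$ queries, the region has a single-letter formula with $k+1$ nested copies of the Villard–Piantanida pair of auxiliary variables. No scheme in this model, with any number of queries, goes beyond the limit of these regions. The oracle is useless when one side information channel is less noisy than the other. In general it gains at most half the source entropy, and for some sources one query comes within a bit of this. For a uniform binary source with BEC and BSC side information we find the limiting region in closed form. When neither of these two channels is less noisy, $k$ queries miss the lossless limit by $\Theta(k^{-2})$.

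## I. Introduction

Suppose that a sensor (Alice) sends one public message describing her measurements. Bob combines it with his own correlated observations and must meet a distortion constraint. Eve has other correlated observations and should be left as far as possible from knowing the source. Alice and Bob share no key. They can, however, hash what Bob has already decoded and use the result to encrypt the rest of the message. We ask how much secrecy this, or any other use of a hash function, can add.

On the information-theoretic side, Wyner and Ziv [1] solved the problem without an eavesdropper. The lossless problem with an eavesdropper was treated in [2], [3], and Villard and Piantanida [4] solved the lossy one with two auxiliary variables. Later work added coded side information [5], vector Gaussian sources [6] and a shared key [7]. In all of it Eve has unlimited resources.

On the cryptographic side, two lines of work are close to ours. In the first, obfuscation enables wiretap coding whenever Bob's channel is not a degraded version of Eve's. This is shown in [8] with idealized obfuscation, and in [9] with indistinguishability obfuscation for binary inputs. The second concerns keys derived from noisy data. Fuller, Meng and Reyzin [10] showed that pseudoentropy does not improve secure sketches, while Canetti et al. [11] gained from locking a key under hashes of parts of the source. These papers do not give a rate region for source coding.

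Here we model the hash function as a random oracle and limit only the number of Eve's queries. We find the exact region for every bound $k\le\infty$ on Bob's queries, without any unproved hardness assumption. The case $k=0$ is the region of [4], and each query buys one more pair of auxiliary variables. In the numerical example of [4], the lossless equivocation rises from $0.039$ to a limit of $0.055$ bits, which exceeds the one-way secret key rate of that source.

The main work is the converse. It reduces an arbitrary oracle scheme to a sequence of layers, whose number may grow linearly with the blocklength, without accumulating an error at each layer. We borrow the learning of heavy queries from Impagliazzo and Rudich [12] and Barak and Mahmoody [13], a coupling from Marton [14], and the final single-letterization from [4]. The secrecy measure is a query-bounded form of Yao's compression entropy [15], [16]. Propositions 2 and 6 are modeled on results of Ma and Ishwar [17] and Braverman et al. [18] for interactive function computation.

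Section II gives the model and the main theorem, and Section III its consequences. Section IV proves the theorem, Section V treats the binary example, and Section VI concludes.

### Notations

Alphabets are finite and logarithms are binary. We write $x_i^j=(x_i,\dots,x_j)$ and $x^j=x_1^j$. Markov chains are written $X-Y-Z$. The binary entropy function is $h$, and $a\star b=a(1-b)+b(1-a)$. Typicality and the associated lemmas are those of [19]. The posterior law of $A$ given $Y$ is the random vector $\pi_Y$.

## II. Problem Definition and Main Results

### A. Problem Definition

Alice, Bob and Eve observe $A^n$, $B^n$ and $E^n$, drawn i.i.d. from $p(a,b,e)$. The distortion measure $d:\mathcal A\times\mathcal A\to[0,d_{\max}]$ is averaged over components. An *oracle* is a uniformly random function $O$ between two finite sets chosen by the code designer. It is independent of the sources. All parties may query it adaptively, and all other computation is free.

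**Definition 1.** An $(n,R,T,k)$-code, with $T\ge2$ and $k\in\{0,1,\dots,\infty\}$, consists of

- an encoder that uses $A^n$, private coins and at most $T$ queries to produce $W\in\{1,\dots,2^{nR}\}$;
- a decoder that uses $(W,B^n)$ and at most $\min(T,k)$ queries to produce $\hat A^n$.

**Definition 2.** A *$\tau$-query attack* consists of a helper and an algorithm for Eve. The helper sees everything, including the whole oracle, and outputs a binary string called the *hint*, possibly at random. From $(W,E^n)$, the hint and at most $\tau$ queries, Eve must output $A^n$. The infimum of the expected hint length is denoted by $L(\tau)$.

Without an oracle, $L$ equals $H(A^n|W,E^n)$ up to $O(\log n)$, by lossless source coding. We therefore keep the name *equivocation rate* for $L/n$.

**Definition 3.** A tuple $(R,D,\Delta)\in\mathbb R_+^3$ is *$k$-achievable* if, for every $\zeta>0$, there are $(n,R+\zeta,T_n,k)$-codes such that
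$$\limsup_{n}\mathbb E\,d(A^n,\hat A^n)\le D+\zeta,\qquad \liminf_n \tfrac1n L\big((nT_n)^c\big)\ge\Delta-\zeta\quad\text{for every }c>0 .$$
The set of these tuples is $\mathcal R_k$. The growth of $T_n$ is not restricted.

### B. Main Result

A *chain of $m$ pairs* is a family of finite random variables with
$$U_1-V_1-U_2-V_2-\cdots-U_m-V_m-A-(B,E).$$
We write $V=V_m$ and let $V_0$ be constant. The *gain* of the chain is
$$\Gamma=\sum_{i=1}^m\big[I(V_i;B|U_i)-I(V_i;E|U_i)\big].$$

**Theorem 1.** For finite $k$, $\mathcal R_k$ is the closure of the set of tuples for which some chain of $k+1$ pairs and some function $\hat A$ satisfy
$$R\ge I(V;A|B),\qquad D\ge\mathbb E\,d(A,\hat A(V,B)),\qquad \Delta\le H(A|V,E)+\Gamma. \tag{1}$$
Moreover, $\mathcal R_\infty$ is the closure of $\bigcup_{k<\infty}\mathcal R_k$.

For one pair the last bound equals $H(A|V,B)+I(A;B|U_1)-I(A;E|U_1)$, so $\mathcal R_0$ is the region of [4]. In general, the chain rule gives
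$$H(A|V,E)+\Gamma=H(A|E)-\sum_{i=1}^m\big[I(A;U_i|V_{i-1},E)+I(A;V_i|U_i,B)\big]. \tag{2}$$
A $U$-layer is thus charged for what it tells Eve, and a $V$-layer only for the bits sent. Without encryption, later layers help Eve decode earlier ones. With it, she must find each $V$-layer before she can read the next pair.

We may assume that each variable of a chain determines the preceding ones, since appending them changes nothing in (1). For a law $\pi$ on $\mathcal A$, let $F(\pi)$ be $I(A;B)-I(A;E)$ computed with input law $\pi$. The posteriors along a chain form a martingale, and
$$\Gamma=\sum_i\mathbb E\big[F(\pi_{U_i})-F(\pi_{V_i})\big]. \tag{3}$$

**Proposition 1.** In (1), each variable needs at most $|\mathcal A|+3$ values for each value of its predecessor. The closure is therefore unnecessary for finite $k$.

*Proof:* View the chain as a tree. Up to constants, the three bounds are sums over the layers of expected continuous functions of the posteriors. Attach to each child of a node its posterior and the three conditional contributions of its subtree. These form a point in dimension $|\mathcal A|+2$. By Carathéodory's theorem, the mean of these points can be preserved with $|\mathcal A|+3$ children. Do this at every node, starting from the root. Closedness then follows from compactness. ∎

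## III. Special Cases of Interest

We use the channel orderings in their form for all input laws. Thus $B$ is *less noisy* than $E$ if $F$ is concave, $E$ is less noisy than $B$ if $F$ is convex, and $E$ is *more capable* than $B$ if $F\le0$.

### A. Lossless Secure Source Coding

Let $\Delta_k$ be the supremum of $\Gamma$ over chains of $k+1$ pairs ending in $V=A$, and let $\Delta_\infty=\sup_k\Delta_k$.

**Corollary 1.** Under Hamming distortion, $(R,0,\Delta)\in\mathcal R_k$ if and only if $R\ge H(A|B)$ and $\Delta\le\Delta_k$. If $p_A$ has full support, then

- $\Delta_0>0$ if and only if $E$ is not more capable than $B$;
- for $1\le k\le\infty$, $\Delta_k>0$ if and only if $E$ is not less noisy than $B$.

*Proof:* Replacing $V$ by $A$ changes both the rate bound and (2) by $H(A|V,B)$. By Fano's inequality this vanishes with the distortion, which proves the first claim.

The "only if" statements follow from (3), since $F$ vanishes at point masses. Conversely, by full support, any law $\pi$ can be a value of $\pi_{U_1}$, with all other values being point masses. For $k=0$, choose $\pi$ with $F(\pi)>0$. For $k\ge1$, let $V_1$ split $\pi$ in a way that violates convexity of $F$, and let all later variables equal $A$. ∎

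Although $\Delta_\infty$ involves arbitrarily many variables, it has a description on the simplex alone. Write $\Lambda(\pi)$ for $\Delta_\infty$ when the source law is $\pi$.

**Proposition 2.** $\Lambda$ is the smallest function $\Phi$ that vanishes at the point masses and for which $\Phi$ and $\Phi-F$ are both concave.

*Proof:* Let $\pi=\sum_jw_j\pi_j$, and take nearly optimal chains for the $\pi_j$. Precede them by a pair in which $V_1$ is the index $j$. The choice $U_1=V_1$ shows that $\Lambda$ is concave. A constant $U_1$ shows that $\Lambda-F$ is concave.

For any $\Phi$, put $\Psi=\Phi-F$. By (3), every chain satisfies
$$\Phi(p_A)-\mathbb E\Phi(\pi_V)-\Gamma=\sum_i\mathbb E\big[\Phi(\pi_{V_{i-1}})-\Phi(\pi_{U_i})\big]+\sum_i\mathbb E\big[\Psi(\pi_{U_i})-\Psi(\pi_{V_i})\big]. \tag{4}$$
If $\Phi$ and $\Psi$ are concave, every term on the right is nonnegative. Taking $V=A$ gives $\Lambda\le\Phi$. ∎

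Exchanging Bob and Eve therefore turns $\Lambda$ into $\Lambda-F$. This is the consistency identity required of a measure of unique information, which secret key rates are known to violate [20].

### B. One Decoder Has Less Noisy Side Information

**Corollary 2.** If either of $B$ and $E$ is less noisy than the other, then $\mathcal R_\infty=\mathcal R_0$.

*Proof:* If $F$ is convex, then $\Gamma\le0$, and the single pair $(V,V)$ has gain $0$. If $F$ is concave, (4) with $\Phi=F$ gives $\Gamma\le F(p_A)-\mathbb EF(\pi_V)$. This is the gain of the single pair $(\text{constant},V)$. ∎

### C. The Largest Possible Improvement

**Corollary 3.** At any $(R,D)$, the largest equivocation in $\mathcal R_\infty$ exceeds that in $\mathcal R_0$ by at most $H(A)/2$. For every prime power $q$, there is a source with $H(A)=2\log q$, $\Delta_0\le1$ and $\Delta_1=\log q$.

*Proof:* We have $\Gamma\le I(V;B)$, while the pair $(\text{constant},V)$ has gain $I(V;B)-I(V;E)$. The improvement is thus at most $I(A;E)$. By (2) it is also at most $H(A|E)$. These two bounds add up to $H(A)$.

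Let $A=(A',A'')$ be uniform on $\mathbb F_q^2$. Take $B=A''$ and $E=(N,A'+NA'')$, with $N$ uniform on $\mathbb F_q$ and independent of $A$. The chain $(\text{constant},A'',A,A)$ has gain $\log q=H(A|E)$, so $\Delta_1=\log q$.

Now let $A$ have any law $\pi$. Two distinct inputs give the same $A'+NA''$ with probability at most $1/q$. Jensen's inequality gives
$$I(A;E)\ge-\mathbb E\log\big(\pi(A)+1/q\big).$$
Bounding $H(A'')$ by its cross-entropy with the law $b\mapsto(\Pr\{A''=b\}+1/q)/2$ gives
$$I(A;B)\le1-\mathbb E\log\big(\pi(A)+1/q\big).$$
Hence $F\le1$ everywhere, and $\Delta_0\le1$. ∎

## IV. Proof of Theorem 1

### A. Proof of Achievability

**Proposition 3.** A tuple satisfying (1) for a chain of $k+1$ pairs is $k$-achievable. Alice and Bob make $k$ queries each, and the equivocation bound holds even against $2^{o(n)}$ queries.

*Proof:* Denote the chain by $Y_1,\dots,Y_{2k+2}$, with $Y_0$ constant. Fix $\eta>0$, and take the typicality parameters small enough in terms of $\eta$.

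*1) Codebook generation.* Build a tree. Each node at depth $l-1$ has $2^{n(I(A;Y_l|Y_{l-1})+\eta)}$ children. Their codewords are drawn independently from the parent's codeword through $p(y_l|y_{l-1})$. Each child is placed at random in one of $2^{n(I(A;Y_l|Y_{l-1},B)+2\eta)}$ bins.

*2) Encoding.* Alice descends the tree. At each step she takes the first child jointly typical with the parent and $A^n$, or the first child if there is none. Let $P_i$ be her node at depth $2i$, and let $M_i$ be the pair of bin indices at depths $2i-1$ and $2i$, written in binary. The oracle's domain is the set of nodes. She sends
$$W=\big(M_1,\ M_2\oplus O(P_1),\ \dots,\ M_{k+1}\oplus O(P_k)\big),$$
where each oracle value is truncated to the required length.

*3) Decoding.* Bob finds the unique child in the indicated bin that is jointly typical with the parent and $B^n$, one depth at a time. After finding $P_i$, $i\le k$, he queries it and decrypts $M_{i+1}$.

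*4) Errors and constraints.* The rate is $I(V;A|B)+(4k+4)\eta+o(1)$. By the covering, conditional typicality and packing lemmas, with probability tending to one Alice's path is jointly typical with $(A^n,B^n,E^n)$ and Bob recovers it.

Fix $e^n$ and a node at depth $l-1$. Each child is jointly typical with them with probability at most $2^{-n(I(E;Y_l|Y_{l-1})-\eta/2)}$. By Chernoff's bound, the number of such children is at most
$$2^{n(I(A;Y_l|Y_{l-1},E)+2\eta)}, \tag{5}$$
except with doubly exponentially small probability. We can therefore fix a codebook with vanishing error probability for which (5) holds for all nodes and all $e^n$.

*5) Distortion at Bob.* Bob applies $\hat A$ to the last codeword and $B^n$, letter by letter. By typicality, his expected distortion is at most $D+\eta$ for large $n$.

*6) Equivocation rate at Eve.* Consider a $\tau$-query algorithm for Eve, and modify it in two ways. Before each query, it queries those ancestors of the node that lie at depths $2,4,\dots,2k$, from the top down. After computing its output $a^n$, it queries in the same order the $k$ nodes Alice would query for $a^n$. It now makes at most $\tau'=(k+1)(\tau+1)$ queries.

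The experiment can be generated as follows. Draw the $k$ ciphertexts and an oracle $O_1$ uniformly, independently of each other and of the sources. For $i=1,\dots,k$, obtain $O_{i+1}$ from $O_i$ by resetting the used part of $O_i(P_i)$ so that the $i$-th ciphertext decrypts to $M_{i+1}$. Set $O=O_{k+1}$.

Fix the ciphertexts, $O_1$, $e^n$ and a value of the hint. We count the sequences $a^n$ that are jointly typical with their path and $e^n$, and on which Eve succeeds. Given $P_{i-1}$, the node at depth $2i-1$ and the bin at depth $2i$ together have at most
$$N_i=2^{n(I(A;U_i|V_{i-1},E)+I(A;V_i|U_i,B)+4\eta)}$$
possible values, by (5). They determine $M_1,\dots,M_i$, and hence $W$ and $O_i$.

For $i\le k$, Eve's run with $O_i$ agrees with her true run up to her first query among $P_i,\dots,P_k$. By the two modifications, this query exists and is $P_i$. So $P_i$ is one of at most $\tau'$ nodes that are already determined. For $i=k+1$, the whole run is determined, and with it $a^n$.

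The count is thus at most $\tau'^k\prod_iN_i$. Each counted sequence has probability at most $2^{-n(H(A|E)-\eta)}$ given $e^n$. Sum over all hints of length at most $\ell$ and use (2). Whatever the helper does, Eve succeeds with such a hint with probability at most
$$o(1)+2^{\ell+1}\,\tau'^k\,2^{-n(\Delta-(4k+5)\eta)} .$$
This tends to zero for $\ell=n(\Delta-(4k+6)\eta)$ and $\tau=2^{o(n)}$. Hence $\liminf L(\tau)/n\ge\Delta-(4k+6)\eta$, and $\eta$ is arbitrary. ∎

### B. Proof of Converse

**Proposition 4.** Every $k$-achievable tuple, $k\le\infty$, is a limit of tuples satisfying (1) for finite chains of at most $k+1$ pairs.

*Proof:* Fix $\zeta$ and codes as in Definition 3. Choose an integer $C$ such that $\delta=2\log(2|\mathcal B|)/C\le1/4$. Take $n$ large, and put
$$T=T_n,\qquad\theta=T^{-C-2},\qquad\gamma=h(\sqrt\delta)+\sqrt\delta\log|\mathcal B| .$$
We may assume that Alice makes exactly $T$ queries, possibly with repetitions, and that Bob is deterministic and never repeats a query. Let $\Omega$ consist of $A^n$, Alice's coins and $O$. Let $\mathcal X$ be the set of points she queries.

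*1) Learning the heavy queries.* Fix a list $s_1,\dots,s_r\in\{1,\dots,T\}$. We build a growing *record*, which is a function of $\Omega$ and starts as $W$.

To *complete* a record, repeat the following step as long as possible. Take the first point $x$ not in the record with
$$\Pr\{x\in\mathcal X\mid\text{current record}\}>\theta,$$
and append $(x,O(x))$. These probabilities refer to the original law of $\Omega$, with the list held fixed.

Let $Z_0$ be the completion of $W$. Let $K_i$ be Alice's $s_i$-th query, and let $Z_i$ be the completion of $(Z_{i-1},K_i,O(K_i))$. Only $s_1,\dots,s_i$ enter the definition of $Z_i$.

The completion steps read distinct points, each of which lies in $\mathcal X$ with conditional probability above $\theta$. So, given any current record, the expected number of further completion steps is at most $T/\theta$. The conditional probability of at least $2T/\theta$ further steps is then at most $1/2$. Applying this $2n$ times gives, for each fixed list,
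$$\Pr\{\text{at least }4nT^{C+3}\text{ completion steps in all}\}\le2^{-2n}. \tag{6}$$

*2) A simulated decoder.* The helper draws $\tilde B^n$ afresh from $A^n$ through $p(b|a)$, together with an independent oracle $O'$. It runs Bob's decoder on $(W,\tilde B^n)$. Starting with $i=0$, it answers a query $x$ as follows.

- If $x$ is in $Z_i$, it answers $O(x)$.
- Otherwise, if $x\in\mathcal X$, it increases $i$ by one and answers $O(x)$. It lets $s_i$ and $s_i'$ be the positions of $x$ among Alice's and Bob's queries, and it forms $Z_i$.
- Otherwise, it answers $O'(x)$.

Let $J$ be the resulting list of pairs $(s_i,s_i')$, and let $\tilde A^n$ be the decoder's output.

The pair $(A^n,\tilde A^n)$ has the same law as $(A^n,\hat A^n)$. To see this, condition on $\tilde B^n$ and on Alice's input, coins, queries and answers. Define $O^*=O$ on $\mathcal X$. For $x\notin\mathcal X$, let $O^*(x)$ be the first value read at $x$, whether from $O$ by a completion or from $O'$ by the third rule. At the end, read the remaining points from $O$. Each first reading is uniform given the past, so $O^*$ is uniform outside $\mathcal X$. Since Bob never repeats a query, all his answers agree with $O^*$. This proves the claim.

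From now on, fix a value of $O'$ for which the expected distortion of $\tilde A^n$ is at most that of the code.

*3) The list $J$ is short.* Fix $b^n$ and a list $j$ of $r$ pairs, and form the records for this list. *Replay* the decoder on $(W,b^n)$ as follows. A query at a position in $[s_l',s_{l+1}')$ is answered from $Z_l$ if it appears there, and from $O'$ otherwise. Here $s_0'=0$ and $s'_{r+1}=\infty$. The query $x_i$ at position $s_i'$ is then a function of $(j,b^n,Z_{i-1})$.

If $\tilde B^n=b^n$ and $J$ begins with $j$, then for every $i\le r$ the point $x_i$ equals $K_i$ and is not in $Z_{i-1}$. The $i$-th of these events is determined by $Z_i$. Since $Z_{i-1}$ is complete, it has probability at most $\theta$ given $Z_{i-1}$. Summing over $b^n$ and $j$,
$$\Pr\{J\text{ has at least }r\text{ pairs}\}\le|\mathcal B|^n\,T^{2r}\theta^r=|\mathcal B|^n\,T^{-Cr}.$$

Let $r_0$ be the least integer with $T^{Cr_0}\ge(2|\mathcal B|)^n$. For $r=r_0$ the last bound is at most $2^{-n}$. Also $T^{2(r_0-1)}\le2^{\delta n}$. Hence $r_0-1\le\delta n/2$, and at most $2^{\delta n+1}$ lists are shorter than $r_0$.

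Replace $J$ by a symbol $\bot$ if it has at least $r_0$ pairs or leads to at least $4nT^{C+3}$ completion steps. By (6) and a union bound over the short lists,
$$\Pr\{J=\bot\}\le3\cdot2^{-n},\qquad H(J)\le\delta n+2 .$$

Put $m=\min(k,r_0-1)$. For indices $i\le m$ beyond the end of $J$, let $K_i$ be blank and $Z_i=Z_{i-1}$. If $J=\bot$, let every $K_i$ be blank, every $Z_i$ be $W$, and $\tilde A^n$ be a fixed sequence. This adds $o(1)$ to the distortion. The variables $G_i=(J,Z_i)$, $0\le i\le m$, have the following properties.

- (a) $G_i$ is a function of $(\Omega,J)$, and for $i\ge1$ it determines $(G_{i-1},K_i)$.
- (b) With oracle queries, one can compute $G_0$ from $(W,J)$, and $G_i$ from $(G_{i-1},K_i)$. At most $5nT^{C+3}$ queries are needed in all.
- (c) By replaying the decoder, $K_i$ is a function of $(G_{i-1},\tilde B^n)$, and $\tilde A^n$ is a function of $(G_m,\tilde B^n)$.

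*4) The attack.* The helper uses conditional Huffman codes. It describes $J$, then each $K_i$ given $(G_{i-1},E^n)$, and finally $A^n$ given $(G_m,E^n)$. By (b), Eve can decode these in turn. Therefore
$$L\big((nT)^{C+3}\big)\le\sum_{i=1}^mH(K_i|G_{i-1},E^n)+H(A^n|G_m,E^n)+\tfrac32\delta n+4. \tag{7}$$

*5) Restoring the Markov chain.* The variables $G_i$ depend on $\tilde B^n$ through $J$, but only weakly:
$$I(\Omega,J;\tilde B^n|A^n)=I(J;\tilde B^n|\Omega)\le\delta n+2 .$$
Marton's inequality [14] states that any law $P'$ on $\mathcal B^n$ can be coupled with a product law $P$ at expected Hamming distance at most $\sqrt{nD(P'\|P)/2}$. Apply it given each value of $(\Omega,J)$, with $P=\prod_tp(\cdot|A_t)$.

This yields a sequence, called $B^n$ from now on, whose law given $(\Omega,J)$ is exactly $\prod_tp(\cdot|A_t)$. By Jensen's inequality, its expected distance from $\tilde B^n$ is at most $n\sqrt\delta$. Fano's inequality then gives
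$$H(\tilde B^n|B^n)\le n\gamma. \tag{8}$$

Take $E^n$ independent of all other variables given $A^n$. This does not affect (7). It does not affect (1) either, which involves only the marginals $p(a,b)$ and $p(a,e)$. Now $G_m-A^n-(B^n,E^n)$ holds exactly. By (a), (c) and the chain rule, the cost of the replacement is paid once for all layers:
$$\sum_{i=1}^mH(K_i|G_{i-1},B^n)=\sum_{i=1}^mI(K_i;\tilde B^n|G_{i-1},B^n)\le I(G_m;\tilde B^n|B^n)\le n\gamma. \tag{9}$$

Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put $(A,B,E)=(A_Q,B_Q,E_Q)$ and $S=(Q,B_{Q+1}^n,E^{Q-1})$. Define
$$U_i=(S,G_{i-1})\ \ (i\le m+1),\qquad V_i=(U_i,K_i)\ \ (i\le m),\qquad V=V_{m+1}=(U_{m+1},A^{Q-1},B^{Q-1}).$$
By (a) and memorylessness, this is a chain of $m+1\le k+1$ pairs. Since $E^{t-1}$ is independent of the rest given $A^{t-1}$,
$$nH(A|V,B)=\sum_tH(A_t|G_m,A^{t-1},B^n)=H(A^n|G_m,B^n). \tag{10}$$

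*6) Rate.* By (b) and (c), $G_m$ is a function of $(O,W,J,\tilde B^n)$. The oracle is independent of $(A^n,B^n)$. Hence, by (10) and (8),
$$nI(V;A|B)=I(A^n;G_m|B^n)\le H(W)+H(J)+H(\tilde B^n|B^n)\le n(R+\zeta+\delta+\gamma)+2 .$$

*7) Distortion at Bob.* By (c) and (8),
$$\sum_tI(A_t;\tilde A_t|G_m,A^{t-1},B^n)\le I(A^n;\tilde B^n|G_m,B^n)\le n\gamma .$$
Replace $\tilde A_t$ by a fresh sample from its conditional law given $(G_m,A^{t-1},B^n)$. By the inequalities of Pinsker and Jensen, the mean distortion grows by at most $d_{\max}\sqrt\gamma$. At time $Q$, the new estimate is a randomized function of $(V,B)$. The best deterministic function does at least as well, so
$$\mathbb E\,d(A,\hat A(V,B))\le D+\zeta+d_{\max}\sqrt\gamma+o(1).$$

*8) Equivocation rate at Eve.* Put $\psi(Y)=I(Y;B^n)-I(Y;E^n)$ and $\varphi(Y)=I(Y;B)-I(Y;E)$. For any function $Y$ of $(\Omega,J)$, the Csiszár sum identity [19] reads
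$$\sum_tI(E^{t-1};B_t|Y,B_{t+1}^n)=\sum_tI(B_{t+1}^n;E_t|Y,E^{t-1}).$$
With the chain rule, it gives $\psi(Y)=n\varphi(S,Y)$. Consequently
$$\begin{aligned}H(K_i|G_{i-1},E^n)-H(K_i|G_{i-1},B^n)&=\psi(G_{i-1},K_i)-\psi(G_{i-1})\\&=n[\varphi(V_i)-\varphi(U_i)].\end{aligned}$$
Likewise, by (10) and the Markov chains,
$$\begin{aligned}H(A^n|G_m,E^n)&=H(A^n|G_m,B^n)+\psi(A^n)-\psi(G_m)\\&=n[H(A|V,B)+\varphi(A)-\varphi(U_{m+1})]\\&=n[H(A|V,E)+\varphi(V)-\varphi(U_{m+1})].\end{aligned}$$
Since $\Gamma=\sum_i[\varphi(V_i)-\varphi(U_i)]$, inequalities (7) and (9) yield
$$\Delta-\zeta\le H(A|V,E)+\Gamma+\gamma+\tfrac32\delta+o(1).$$
Letting $n\to\infty$, then $C\to\infty$, then $\zeta\to0$ completes the proof. ∎

Each $\mathcal R_k$ is closed by Definition 3, and a short chain can be padded by repeating $V$. Theorem 1 follows.

## V. Application Example: Binary Source with BEC and BSC Side Information

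As in [4], let $A$ be a uniform bit under Hamming distortion. Bob sees it through an erasure channel with parameter $\varepsilon$, and Eve through a binary symmetric channel with crossover probability $p\in(0,1/2)$. Identify a posterior with $x=\Pr\{A=1\}$. Then
$$F(x)=(1-\varepsilon)h(x)-h(x\star p)+h(p).$$
With $\rho=1-2p$ and $u=1-2x$,
$$F''(x)=\frac4{\ln2}\cdot\frac{\varepsilon-4p(1-p)-\varepsilon\rho^2u^2}{(1-u^2)(1-\rho^2u^2)} .$$

If $\varepsilon\le4p(1-p)$ or $\varepsilon=1$, Corollary 2 applies. Assume from now on that $4p(1-p)<\varepsilon<1$, so that neither channel is less noisy. Then $F''$ has simple zeros at $\xi$ and $1-\xi$, where
$$\xi=\frac12\left(1-\frac1{1-2p}\sqrt{1-\frac{4p(1-p)}\varepsilon}\right)\in\left(0,\tfrac12\right).$$
The function $F$ is convex between these points and concave outside them, and $F'(\xi)<0$.

**Proposition 5.** For $4p(1-p)<\varepsilon<1$, $\mathcal R_\infty$ is the set of tuples such that, for some $\alpha\in[0,1/2]$,
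$$R\ge\varepsilon(1-h(\alpha)),\qquad D\ge\varepsilon\alpha,\qquad\Delta\le\varepsilon h(\alpha)+\begin{cases}F(\xi)+(\alpha-\xi)F'(\xi),&\alpha<\xi,\\ F(\alpha),&\alpha\ge\xi.\end{cases}$$

For $\mathcal R_0$, the last term is $\max_{\alpha\le x\le1/2}F(x)$ [4], [5]. When $\alpha<\xi$, the oracle replaces this maximum by the tangent at the inflection point, which is strictly larger.

*Proof:* Define $\Phi$, symmetric about $1/2$, by $\Phi(x)=F(x)-xF'(\xi)$ on $[0,\xi]$ and $\Phi(x)=\Phi(\xi)$ on $[\xi,1/2]$. Put $\Psi=\Phi-F$. Then $\Phi''=\min(F'',0)$ and $\Psi''=-\max(F'',0)$, so both functions are concave. The claimed bound on $\Delta$ equals $\varepsilon h(\alpha)+\Phi(\xi)-\Psi(\alpha)$.

Let $\Sigma\ge0$ denote the right side of (4). Since $H(A|V,E)=\mathbb E[\varepsilon h(\pi_V)+F(\pi_V)]$,
$$H(A|V,E)+\Gamma=\varepsilon\,\mathbb Eh(\pi_V)+\Phi(\xi)-\mathbb E\Psi(\pi_V)-\Sigma. \tag{11}$$

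For the converse, define $\alpha\le1/2$ by $h(\alpha)=\mathbb Eh(\pi_V)$. Then $I(V;A|B)=\varepsilon(1-h(\alpha))$, and Fano's inequality gives $D\ge\varepsilon\alpha$.

The function $\Psi\circ h^{-1}$ is convex on $[0,h(\xi)]$, where it is a positive multiple of $h^{-1}$. It is convex on $[h(\xi),1]$ by Mrs. Gerber's lemma [21], which states that $v\mapsto h(h^{-1}(v)\star p)$ is convex. It is also differentiable at $h(\xi)$, so it is convex on $[0,1]$. Hence $\mathbb E\Psi(\pi_V)\ge\Psi(\alpha)$, and (11) gives the bound.

For achievability, note that any finite martingale in $[0,1]$ starting at $1/2$ is the sequence of posteriors of a chain. Indeed, let each variable be the trajectory so far, and draw $A$ according to the final value. By (11), we need martingales that end in $\{\alpha,1-\alpha\}$ and have $\Sigma\to0$. For $\alpha\ge\xi$, one pair with $U_1=V_1$ has $\Sigma=0$.

For $\alpha<\xi$, put $r_i=r_*+k+1-i$ and $w_i=3(\xi-\alpha)/r_i$. The constant $r_*$ is chosen so that $w_i\le\min\{(\xi-\alpha)/2,\ 1/2-\xi\}$ for all $i\le k+1$. The martingale stops when it reaches $\alpha$ or $1-\alpha$. Until then, pair $i\le k$ acts as follows.

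- The step to $U_i$ moves it to $\xi-w_i$ or $1-\xi+w_i$.
- The step to $V_i$ moves $\xi-w_i$ to $\alpha$ or $\xi+w_i$, and acts symmetrically on the other side.

The last pair has $U_{k+1}=V_{k+1}$ and moves what remains to $\{\alpha,1-\alpha\}$.

Pair $i\le k$ stops the martingale with conditional probability at least $3/r_i$, and $1-3/r_i\le(1-1/r_i)^3$. So pair $i$ is reached with probability at most $(r_i/r_1)^3$. As $F''(\xi)=0$, we have $\Phi(\xi)-\Phi(\xi-w_i)=O(w_i^3)$. Similarly, $\Psi$ is within $O(w_i^3)$ of a linear function on $[0,\xi+w_i]$. Therefore
$$\Sigma=O\Big(\sum_{i=1}^k(r_i/r_1)^3w_i^3+(r_*/r_1)^3\Big)=O(k^{-2}). \tag{12}$$
∎

No bounded number of queries reaches the lossless limit.

**Proposition 6.** For fixed $p$ and $\varepsilon$ with $4p(1-p)<\varepsilon<1$, we have $\Delta_\infty-\Delta_k=\Theta(k^{-2})$.

*Proof:* By (11) and (12) with $\alpha=0$, $\Delta_\infty=\Phi(\xi)$. The gap is the infimum of $\Sigma$ over chains of $k+1$ pairs ending in $A$, and (12) bounds it from above.

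For the lower bound, let $x_0=1/2,\ x_1,\dots,\ x_{2k+2}=A$ be the posteriors of such a chain. Put
$$\lambda_l(z)=\mathbb E|x_l-z|-\mathbb E|x_{l-1}-z| .$$
Each $\lambda_l$ is nonnegative and $2$-Lipschitz, and $\sum_l\lambda_l(\xi)=\xi$. We have the representation
$$\Phi(x)=\int_0^1\big(\min(x,z)-xz\big)\,|\Phi''(z)|\,dz,$$
and the same for $\Psi$. So step $l$ contributes $\frac12\int|\Phi''|\lambda_l$ to $\Sigma$ if $l$ is odd, and $\frac12\int|\Psi''|\lambda_l$ if $l$ is even.

Let $\kappa=\min(1/4,\ 1/2-\xi)$. Choose $c_0>0$ with $|F''(z)|\ge c_0|z-\xi|$ for $|z-\xi|\le\kappa\xi$. Within distance $\kappa\lambda_l(\xi)$ of $\xi$, we have $\lambda_l\ge\lambda_l(\xi)/2$. Integrate over the left half of this interval for odd $l$, and over the right half for even $l$. Step $l$ then contributes at least $c_0\kappa^2\lambda_l(\xi)^3/8$. By convexity of the cube,
$$\Sigma\ge\frac{c_0\kappa^2\xi^3}{8(2k+2)^2}.$$
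∎

For the parameters of [4], $p=0.1$ and $\varepsilon=h(p)$, we find $\xi\approx0.1987$, $F(\xi)\approx0.0258$ and $F'(\xi)\approx-0.1452$.

| $R$ | $D$ | Largest $\Delta$ in $\mathcal R_0$ [4] | Largest $\Delta$ in $\mathcal R_\infty$ |
|---|---|---|---|
| 0.469 | 0 | 0.039 | 0.055 |
| 0.375 | 0.015 | 0.133 | 0.144 |

The distortion above which plain Wyner–Ziv coding is optimal moves from $0.036$ to $\varepsilon\xi\approx0.093$.

The one-way secret key rate is the largest gain of a single pair [22]. Here $F\ge0$, so by (3) this rate is $\max F\approx0.039$, which is smaller than $\Delta_\infty$. The keys of the layered scheme can exceed it in total because each has to stay secret only until the next layer is opened.

## VI. Summary and Discussions

We determined the rate-distortion-equivocation region of secure lossy source coding in the random oracle model, with secrecy measured by the hint that a query-bounded eavesdropper needs. Encrypting each pair of layers under a hash of the earlier ones is optimal for every bound on Bob's queries. The region of Villard and Piantanida is the first level of this hierarchy. It cannot be improved when the side information channels are ordered by the less noisy relation. Otherwise the improvement can approach half the source entropy, and unboundedly many layers can be needed even for a binary source.

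The converse lets the degree of Eve's polynomial budget grow as the tolerance shrinks, so it does not settle the case of one fixed polynomial budget. It also concerns the random oracle model only, and does not limit schemes built on structured assumptions such as those of [8], [9].

## References

[1] A. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, 1976.

[2] V. Prabhakaran and K. Ramchandran, "On secure distributed source coding," *Proc. ITW*, 2007.

[3] D. Gündüz, E. Erkip and H. V. Poor, "Secure lossless compression with side information," *Proc. ITW*, 2008.

[4] J. Villard and P. Piantanida, "Secure lossy source coding with side information at the decoders," *Proc. Allerton*, 2010, arXiv:1009.3891.

[5] J. Villard and P. Piantanida, "Secure multiterminal source coding with side information at the eavesdropper," arXiv:1105.1658.

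[6] E. Ekrem and S. Ulukus, "Secure lossy transmission of vector Gaussian sources," arXiv:1108.3544.

[7] H. Ghourchian, P. Stavrou, T. Oechtering and M. Skoglund, "Secure source coding with side-information at decoder and shared key at encoder and decoder," arXiv:2109.01613.

[8] Y. Ishai, A. Korb, P. Lou and A. Sahai, "Beyond the Csiszár–Körner bound: Best-possible wiretap coding via obfuscation," *Proc. CRYPTO*, 2022.

[9] Y. Ishai, A. Jain, P. Lou, A. Sahai and M. Zhandry, "Computational wiretap coding from indistinguishability obfuscation," *Proc. CRYPTO*, 2023.

[10] B. Fuller, X. Meng and L. Reyzin, "Computational fuzzy extractors," *Proc. ASIACRYPT*, 2013.

[11] R. Canetti, B. Fuller, O. Paneth, L. Reyzin and A. Smith, "Reusable fuzzy extractors for low-entropy distributions," *Proc. EUROCRYPT*, 2016.

[12] R. Impagliazzo and S. Rudich, "Limits on the provable consequences of one-way permutations," *Proc. STOC*, 1989.

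[13] B. Barak and M. Mahmoody, "Merkle puzzles are optimal," *Proc. CRYPTO*, 2009.

[14] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, 1986.

[15] A. Yao, "Theory and applications of trapdoor functions," *Proc. FOCS*, 1982.

[16] C.-Y. Hsiao, C.-J. Lu and L. Reyzin, "Conditional computational entropy, or toward separating pseudoentropy from compressibility," *Proc. EUROCRYPT*, 2007.

[17] N. Ma and P. Ishwar, "The infinite-message limit of two-terminal interactive source coding," *IEEE Trans. Inf. Theory*, 2013.

[18] M. Braverman, A. Garg, D. Pankratov and O. Weinstein, "From information to exact communication," *Proc. STOC*, 2013.

[19] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[20] J. Rauh, P. K. Banerjee, E. Olbrich and J. Jost, "Unique information and secret key decompositions," arXiv:1901.08007.

[21] A. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, 1973.

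[22] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, I: Secret sharing," *IEEE Trans. Inf. Theory*, 1993.
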